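\documentclass[10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\Exp}{\mathbb E}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\tu}{\tilde u}
\newcommand{\tq}{\tilde q}
\newcommand{\Dk}{\mathsf D^k_\xi}
\newcommand{\Fam}{\mathcal F}
\newcommand{\X}{\mathcal X}

\begin{document}
\title{The Mean and Covariance of One Solution Determine the Law of a Generic Finite Noise Diffusion Coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the recovery of the law of a random diffusion coefficient from second order statistics of the solution of one elliptic Dirichlet problem in dimension $d\geq2$. Fix $s>2+d/2$ and a known source in $H^s$ that vanishes on no open set. We consider uniformly positive coefficients $a_0+Z_1a_1+\dots+Z_ma_m$, where $Z$ is an arbitrary bounded random vector. We prove that, for almost every choice of the modes $a_k$ in $H^s$, the mean and covariance of the solution determine the law of the coefficient among all elliptic random coefficients with $H^s$ sample paths. Neither the modes, nor their number, nor the finite noise structure need be known. If a random field bounded in $H^{s+2}$ is added to the coefficient, all two-point distributions are still determined. The proof shows that the coefficient is an affine function of the Karhunen-Lo\`eve variables of the solution. Lastly, we locate the threshold for this rigidity: for Mat\'ern modes of smoothness $\nu>s$, it holds almost surely when $\nu<s+1/2$ and can fail when $\nu>s+1/2$.
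\end{abstract}

\section{Introduction}
This paper asks how much statistical information about the solution $u$ of
\begin{equation}\label{model}
-\nabla\cdot(q\nabla u)=f\ \hbox{ in } D,\qquad u=0\ \hbox{ on }\partial D,
\end{equation}
is needed to identify the probability law of a random coefficient $q=q(x,\omega)$. Under standard conditions each path of $u$ determines the corresponding path of $q$ \cite{BCDPW,IK,Richter}, so the full law of $u$ suffices. That law, however, is an infinite dimensional distribution. The statistics that can readily be estimated are the mean and the covariance. We therefore ask whether two coefficients $q$ and $\tq$ must have the same law when their outputs satisfy
\begin{equation}\label{moments}\tag{$M$}
\Exp[\tu(x)]=\Exp[u(x)],\qquad \Exp[\tu(x)\tu(x')]=\Exp[u(x)u(x')]\qquad\hbox{for all }x,x'\in D.
\end{equation}

The question comes from the method of Borggaard and van Wyk \cite{BvW}. They expand the data in a Karhunen-Lo\`eve (KL) series and seek $q$ as a function of its random variables $Y_1,Y_2,\dots$. The deterministic part of this series is given by the mean and covariance, while the joint density of the $Y_n$ has to be estimated separately. Their analysis takes the $Y_n$ to be a complete orthonormal basis, or else restricts the problem to their span, so that $q$ is affine in the $Y_n$. A simple example suggests that the density cannot be dispensed with and that the restriction is severe. If $q=Z(\omega)$ is constant in space, then $u=u_1(x)/Z$. There is a single KL variable, it is affine in $1/Z$, and \eqref{moments} fixes only two moments of $1/Z$. We show that this example is exceptional in both respects.

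\vspace{1em}

Statistics of $u$ have long been used to estimate those of $q$, through linearization and moment equations in hydrology \cite{HNGC,KV} and through optimization over stochastic discretizations \cite{TTY,ZG}. Less is known about what these statistics determine. Uy and Grigoriu \cite{UG} show by examples that a truncated KL expansion of the output may be inadequate to characterize the coefficient. In random scattering, one can recover the principal symbol of the covariance of a Gaussian potential \cite{LPS}. The closest result that we know is due to C\^arstea \cite{Carstea}. He proves that the averaged Green's operator of a Schr\"odinger equation, that is, the mean response to every source, determines the pointwise mean and variance of the potential. It also determines the law in a finite dimensional model whose profiles are known and nondegenerate. He shows, on the other hand, that no finite number of moments of the Dirichlet-to-Neumann map determines the mean potential in general. Generic identifiability from one experiment is proved in \cite{AlbertiSS} for deterministic unknowns in a known finite dimensional class.

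\vspace{1em}

We use one source and assume no parametric model for the competing coefficient. Let $d\geq2$ and $s>2+d/2$, and let $f\in H^s(D)$ vanish on no open set. Our main result (Theorems \ref{thm:main} and \ref{thm:generic}) is that, for almost every $(a_0,\dots,a_m)\in H^s(D)^{m+1}$ in the sense of prevalence, the following holds. \emph{If $q=a_0+\sum_{k=1}^m Z_ka_k$ is uniformly positive and $Z$ is bounded, then every elliptic random coefficient $\tq$ with $H^s$ paths that satisfies \eqref{moments} has the law of $q$.} The variables $Z_k$ may be dependent, and their variance need not be small. For the same modes, the KL variables of $u$ form a complete basis for the centered functions of $Z$ (Theorem \ref{thm:linear}), as postulated in \cite{BvW}. Both results have versions with infinitely many random variables. When the modes are Mat\'ern samples of smoothness $\nu>s$, uniqueness holds almost surely for $\nu<s+1/2$ and can fail for $\nu>s+1/2$ (Theorem \ref{thm:sharp}). These are statements about exact moments on all of $D$, and we prove no stability estimate.

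\vspace{1em}

The mechanism is as follows. Condition \eqref{moments} says that $\tu=Ju$ for a linear isometry $J$ acting on random variables. The paths of $\tu$ are therefore generalized superpositions of those of $u$. The coefficient that produces a superposition solves a transport equation, and it is typically half a derivative rougher than the modes. Ruling out this loss forces $J$ to preserve products, and hence distributions. To compare the irregular parts of different fields, we adapt Gubinelli's controlled functions \cite{Gub}, together with the principle that their derivatives are unique when the driving signal is truly rough \cite{FS,HP}. The repeated differentiation of an identity in this sense follows the rough path proofs of H\"ormander's theorem \cite{HP}. The half derivative is akin to the gain in averaging lemmas for transport equations \cite{GLPS}.

\vspace{1em}

In Section \ref{sec:model} we define rough modes and develop the associated calculus. Section \ref{sec:KL} treats the span of the KL variables, and Section \ref{sec:main} proves identifiability for rough modes. In Section \ref{sec:generic} we show that almost all modes are rough. Section \ref{sec:sharp} gives the counterexample on the other side of the threshold.

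\section{The Coefficient Model}\label{sec:model}
Throughout, $D\subset\R^d$ is a bounded Lipschitz domain, $d\geq2$, and $s>2+d/2$. Thus $H^s_\loc\subset C^2$, and both $H^s_\loc$ and $H^{s-1}_\loc$ are algebras that are stable under composition with smooth functions.

\begin{assumption}\label{ass}
The source $f\in H^s(D)$ is deterministic and vanishes identically on no nonempty open set. The coefficient satisfies $q\geq q_{\min}>0$ and has the form
\[
q(x,\omega)=\sum_{k=0}^m Z_k(\omega)a_k(x)+\theta(x,\omega),\qquad Z_0=1,
\]
with $m\geq0$, $a_k\in H^s(D)$, $Z_k\in L^\infty(\Omega)$ and $\theta\in L^\infty(\Omega;H^{s+2}(D))$.
\end{assumption}

The joint law of $(Z,\theta)$ is arbitrary. We refer to $\theta=0$ as the finite noise case. A random field $\tq$, on any probability space $\tilde\Omega$, is called \emph{admissible} if almost every path lies in $H^s_\loc(D)$ and is bounded above and away from zero. These bounds may depend on the path. The output $\tu$ of $\tq$ solves \eqref{model} with the same $f$.

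Set $\phi_k=Z_k/q$. The vector $\phi=(\phi_0,\dots,\phi_m)$ takes values in a compact set $K\subset\{\phi_0>0\}$, on which $q=1/\phi_0$ and $Z_k=\phi_k/\phi_0$ are smooth functions of $\phi$. Equation \eqref{model} reads
\begin{equation}\label{laplace}
\Delta u=-\sum_{k}\phi_k\nabla u\cdot\nabla a_k-q^{-1}(\nabla\theta\cdot\nabla u+f).
\end{equation}
By interior elliptic regularity, $u\in L^\infty(\Omega;H^{s+1}(B))$ for every ball $B\Subset D$. We will also need the following known uniqueness argument (see \cite{IK}).

\begin{lemma}\label{lem:unique}
Let $v\in C^2(D)\cap H^1_0(D)$ solve \eqref{model} for two bounded, locally Lipschitz coefficients $q_1,q_2$. Then $q_1=q_2$.
\end{lemma}
\begin{proof}
Let $h=q_1-q_2$. The locally Lipschitz field $|h|\nabla v$ has divergence $\operatorname{sgn}(h)\nabla\cdot(h\nabla v)=0$ almost everywhere. Testing with $v$ gives $\int_D|h||\nabla v|^2=0$. The set $\{\nabla v\neq0\}$ is dense, because $f$ vanishes on no open set. Hence $h=0$.
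\end{proof}

\subsection{Rough Modes}
\begin{definition}\label{def:rough}
The tuple $a=(a_0,\dots,a_m)$ is \emph{rough} if it has the following property. Suppose that on an open set $U\subset D$
\begin{equation}\label{relation}
\sum_k M_k:\nabla^2a_k=\beta\cdot\nabla h+R,
\end{equation}
where the symmetric matrix fields $M_k$ and the nowhere vanishing vector field $\beta$ are in $H^s_\loc(U)$, and $h,R\in H^{s-1}_\loc(U)$. Then $\xi^TM_k(x)\xi=0$ for all $k$, all $x\in U$ and all $\xi\perp\beta(x)$.
\end{definition}

This is a deterministic condition on the modes alone, and Theorem \ref{thm:generic} shows that it is generic. Taking $h=0$ and letting $\beta$ run through the constant vectors, we find that
\begin{equation}\label{indep}
\sum_kM_k:\nabla^2a_k\in H^{s-1}_\loc(U)\quad\Longrightarrow\quad M_0=\dots=M_m=0\ \hbox{ on }U.
\end{equation}
Until the end of Section \ref{sec:main}, Assumption \ref{ass} is in force and $a$ is rough.

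\subsection{Controlled Functions}
We call $F\in H^s_\loc(U)$ \emph{controlled} if there are symmetric matrix fields $F_k'\in H^s_\loc(U)$ with
\begin{equation}\label{controlled}
\Delta F-\sum_kF_k':\nabla^2a_k\in H^{s-1}_\loc(U).
\end{equation}
By \eqref{indep} the $F_k'$ are unique. For a unit vector $\xi$ we write $\Dk F=\xi^TF_k'\xi$. Uniqueness allows us to apply $\Dk$ to any identity between controlled functions on an open set.

Clearly $\Dk a_l=\delta_{kl}$, and $\Dk F=0$ for $F\in H^{s+1}_\loc$. If $F_1,\dots,F_n$ are controlled and $G$ is smooth near their range, then
\[
\Delta G(F)=\sum_i\partial_iG(F)\,\Delta F_i+\sum_{i,j}\partial_i\partial_jG(F)\,\nabla F_i\cdot\nabla F_j ,
\]
and the last sum is in $H^{s-1}_\loc$. Hence $G(F)$ is controlled, and $\Dk$ obeys the chain and product rules.

Let $\Fam$ be the algebra of random fields $G(q,Z,\theta,\nabla\theta,\nabla u)$, where $G$ is smooth on $\{q>0\}$.

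\begin{lemma}\label{lem:calculus}
Almost every path of a field $F\in\Fam$ is controlled, and $\Dk F\in\Fam$. The derivatives $\Dk$ of $Z$, $\theta$ and $\nabla\theta$ vanish, and $\Dk q=Z_k$. For every monomial $p$ of degree $n\geq0$,
\begin{equation}\label{rule}
\Dk\big(p(\phi)\nabla u\big)=-(nI+\xi\xi^T)\,\phi_k\,p(\phi)\nabla u .
\end{equation}
Moreover, let $L$ be a bounded linear map $L^2(\Omega)\to L^2(\tilde\Omega)$, or the map $X\mapsto\Exp[WX]$ with $W\in L^1(\Omega)$. Then almost every path of $LF$ is controlled, and $\Dk LF=L\,\Dk F$ for all $k$ and $\xi$.
\end{lemma}
\begin{proof}
The statements about $Z,\theta,\nabla\theta$ and $q$ follow from the definitions. The last term of \eqref{laplace} is in $H^s_\loc$. Differentiating \eqref{laplace} therefore gives
\[
\Delta\partial_iu+\sum_{k,j}\phi_k\,\partial_ju\,\partial_i\partial_ja_k\in H^{s-1}_\loc,
\]
which is \eqref{rule} for $n=0$. The chain rule gives $\Dk\phi_l=-\phi_k\phi_l$, then \eqref{rule} for all $n$, and the assertions about general $F$.

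On each ball $B\Subset D$, the fields $F$ and $F_k'$ are bounded in $H^s(B)$ and the remainder in \eqref{controlled} is bounded in $H^{s-1}(B)$, uniformly in $\omega$. The map $L$ acts on such fields, as $I\otimes L$ on $H^\alpha(B)\otimes L^2(\Omega)$ or as a Bochner integral. It preserves their spatial regularity. It also commutes with spatial derivatives, point evaluations and multiplication by deterministic functions. It remains to apply $L$ to \eqref{controlled}.
\end{proof}

\section{Completeness of the Karhunen-Lo\`eve Variables}\label{sec:KL}
We call a linear subspace $\X\subset\Fam$ \emph{stable} if it has two properties. It is invariant under every $\Dk$. It also contains each $F\in\Fam$ for which there are $F_n\in\X$ with $F_n(x)\to F(x)$ in $L^\infty(\Omega)$ for every $x$. The next lemma is used in both this section and the following one.

\begin{lemma}\label{lem:generate}
Let $\X$ be stable, and let $b_1,\dots,b_d$ be polynomials in $(Z,\theta,\nabla\theta)$. If $b\cdot\nabla u\in\X$, then $G(Z,q)\,b_i\,\partial_ju\in\X$ for all $i,j$ and all $G$ that are smooth on $\{q>0\}$.
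\end{lemma}
\begin{proof}
For unit vectors $\xi$ and $\eta$, the space $\X$ contains
\[
\mathsf D^0_\eta\mathsf D^0_\xi(b\cdot\nabla u)=q^{-2}(b\cdot\xi)\big[\xi\cdot\nabla u+(\xi\cdot\eta)(\eta\cdot\nabla u)\big].
\]
The choice $\eta=\xi$ shows that it contains the first term. It therefore contains $q^{-2}(b\cdot\xi)(\eta\cdot\nabla u)$ whenever $\xi\cdot\eta\neq0$. The corresponding matrices $\xi\eta^T$ span $\R^{d\times d}$, so $\phi_0^2\,b_i\,\partial_ju\in\X$ for all $i,j$.

The matrix $nI+\xi\xi^T$ in \eqref{rule} is invertible for $n\geq1$. By induction on the degree, $\phi_0^2P(\phi)\,b_i\,\partial_ju\in\X$ for every polynomial $P$. Finally, approximate $G(Z,q)/\phi_0^2$ uniformly on $K$ by polynomials in $\phi$.
\end{proof}

For $1\leq p<\infty$, let $V_p$ be the closed linear span in $L^p(\Omega)$ of $1$ and the variables $u(x)$, $x\in D$. Let $Y_1,Y_2,\dots$ be the normalized KL variables of $u\in H^1_0(D)\otimes L^2(\Omega)$ that belong to nonzero eigenvalues. A centered variable $W$ is orthogonal to all $Y_n$ exactly when $\Exp[Wu]=0$. Hence $1,Y_1,Y_2,\dots$ is an orthonormal basis of $V_2$.

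\begin{thm}[Linear Representation]\label{thm:linear}
Let Assumption \ref{ass} hold with rough modes. For every polynomial $w$ in $(Z,\theta)$ and every $x\in D$, the variables $w(x)$ and $w(x)\partial_ju(x)$ belong to $V_p$. Consequently
\[
q=\Exp[q]+\sum_{n\geq1}\Exp[qY_n]\,Y_n\qquad\hbox{in }H^s(D)\otimes L^2(\Omega).
\]
If $\theta=0$, the $Y_n$ form a complete orthonormal basis of the centered, square integrable functions of $Z$.
\end{thm}
\begin{proof}
Let $\X$ consist of those $F\in\Fam$ with $F(x)\in V_p$ for all $x$. If $F\in\X$ and $W$ annihilates $V_p$, then $\Exp[WF]=0$, and Lemma \ref{lem:calculus} gives $\Exp[W\Dk F]=0$. By the Hahn-Banach theorem, $\X$ is stable. First order spatial derivatives of $u$ and of fields in $\X$ also take values in $V_p$, since their difference quotients converge in $L^\infty(\Omega)$.

In particular $\partial_1u\in\X$, and Lemma \ref{lem:generate} yields $G(Z,q)\partial_ju\in\X$. At each fixed $x$, the variable $w(x)$ is a polynomial in $(Z,q(x))$. Thus the components of $w\nabla u$ and $wq\nabla u$ are in $\X$. Taking the curl of $w\nabla u$, we obtain
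\begin{equation}\label{curl}
X_{ij}:=\partial_iw\,\partial_ju-\partial_jw\,\partial_iu\in\X .
\end{equation}
Since $d\geq2$, we can choose $j\neq i$ for each $i$, and Lemma \ref{lem:generate} gives $q\,\partial_iw\,\partial_iu\in\X$. The identity
\begin{equation}\label{div}
fw=q\nabla w\cdot\nabla u-\nabla\cdot(wq\nabla u)
\end{equation}
now shows that $w(x)\in V_p$ wherever $f(x)\neq0$, and by continuity everywhere.

It follows that $q\in H^s(D)\otimes V_2$, which is the stated expansion. If $\theta=0$, then $u$ is a function of the bounded vector $Z$, and polynomials are dense among the square integrable functions of $Z$.
\end{proof}

\section{Identification from the Mean and Covariance}\label{sec:main}
We can now state the main theorem. Its proof rests on the three lemmas that follow it.

\begin{thm}[Identifiability]\label{thm:main}
Let Assumption \ref{ass} hold with rough modes, and let $\tq$ be any admissible coefficient whose output satisfies \eqref{moments}.
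\begin{enumerate}
\item If $\theta=0$, then $\tq$ and $q$ have the same law.
\item In general, $(\tq(x),\tq(x'))$ and $(q(x),q(x'))$ have the same law for all $x,x'\in D$. In particular, $\tq$ and $q$ have the same mean and covariance.
\end{enumerate}
\end{thm}

By \eqref{moments}, the assignments $J1=1$ and $Ju(x)=\tu(x)$ define a linear isometry $J:V_2\to L^2(\tilde\Omega)$. We extend it by zero on $V_2^\perp$ and let it act on random fields as in Lemma \ref{lem:calculus}. The fields $Ju$ and $\tu$ have continuous paths, so they coincide almost surely. For each path let
\[
U=\{x\in D:\nabla\tu(x)\neq0\}.
\]
This set is open, and it is dense because $f$ vanishes on no open set. The pathwise identities below hold almost surely. Only countably many are needed, so the null sets may be combined.

\begin{lemma}\label{lem:parallel}
There are controlled functions $\hat\phi_k$ on $U$ such that $J(\phi_k\nabla u)=\hat\phi_k\nabla\tu$ on $U$.
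\end{lemma}
\begin{proof}
Let $c_k=J(\phi_k\nabla u)$. Apply $J$ to \eqref{laplace} and compare the result with the equation $\Delta\tu=-\nabla\tu\cdot\nabla\log\tq-f/\tq$. This gives
\[
\sum_kc_k\cdot\nabla a_k-\nabla\tu\cdot\nabla\log\tq\in H^s_\loc .
\]
The functions $c_k$, $\nabla\tu$ and $\log\tq$ are all in $H^s_\loc$. Differentiating with respect to $x_l$, we get
\[
\sum_kc_k\cdot\nabla\partial_la_k-\nabla\tu\cdot\nabla(\partial_l\log\tq)\in H^{s-1}_\loc .
\]
On $U$ this is a relation of the form \eqref{relation} with $\beta=\nabla\tu$. Roughness implies $\xi_l\,(c_k\cdot\xi)=0$ for all $l$ and all $\xi\perp\nabla\tu$. Hence $c_k$ is parallel to $\nabla\tu$. The factor $\hat\phi_k=c_k\cdot\nabla\tu/|\nabla\tu|^2$ is controlled by the chain rule.
\end{proof}

\begin{lemma}\label{lem:weighted}
We have $\hat\phi\in K$ on $U$. Define
\[
\hat q=1/\hat\phi_0,\qquad \hat Z_k=\hat\phi_k/\hat\phi_0,\qquad\hat\theta=\hat q-\sum_k\hat Z_ka_k .
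\]
For a polynomial $w$ in $(Z,\theta)$, let $\hat w$ be the same polynomial in $(\hat Z,\hat\theta)$. Then, on $U$,
\begin{equation}\label{weighted}
J(w\nabla u)=\hat w\nabla\tu,\qquad J(wq\nabla u)=\hat w\hat q\nabla\tu,\qquad\Dk\hat w=0 .
\end{equation}
\end{lemma}
\begin{proof}
We first show that $J(p(\phi)\nabla u)=p(\hat\phi)\nabla\tu$ for every monomial $p$. Degrees $0$ and $1$ are known. They also give $\Dk\nabla\tu=-\hat\phi_k\,\xi\xi^T\nabla\tu$, by \eqref{rule}. Suppose the identity holds for $p$ of degree $n\geq1$, and put
\[
z=J\big(\phi_kp(\phi)\nabla u\big)-\hat\phi_kp(\hat\phi)\nabla\tu .
\]
Applying $\Dk$ to the identity for $p$ yields
\begin{equation}\label{induction}
(nI+\xi\xi^T)z=-\big[\Dk p(\hat\phi)+n\hat\phi_kp(\hat\phi)\big]\nabla\tu\qquad\hbox{for all unit vectors }\xi .
\end{equation}
Suppose $z\neq0$ at some point. The choice $\xi=z/|z|$ shows that $z$ is parallel to $\nabla\tu$ there. A vector $\xi$ that is neither parallel nor orthogonal to $z$ then contradicts \eqref{induction}. So $z=0$, which completes the induction.

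With $n=1$, equation \eqref{induction} now gives $\Dk\hat\phi_l=-\hat\phi_k\hat\phi_l$. Next fix $x$. Since $\partial_ju(x)\in V_2$, every polynomial $P$ satisfies
\[
\Exp\big[P(\hat\phi(x))|\nabla\tu(x)|^2\big]=\Exp\big[J(P(\phi)\nabla u)(x)\cdot J\nabla u(x)\big]=\Exp\big[P(\phi(x))|\nabla u(x)|^2\big],
\]
where the first integrand is taken to be zero if $x\notin U$. A compactly supported measure is determined among all positive measures by its moments. Hence $\hat\phi(x)\in K$ almost surely on the event $\{x\in U\}$. On that event, uniform approximation on $K$ gives $J(G(\phi)\nabla u)(x)=G(\hat\phi(x))\nabla\tu(x)$ for each $G$ that is smooth on $\{\phi_0>0\}$. By using a countable dense set of points and the continuity of paths, we obtain both statements on all of $U$.

The fields $w$ and $wq$ are finite sums of such functions $G(\phi)$ multiplied by deterministic polynomials in $a$. This proves the first two identities in \eqref{weighted}. Finally, the formula for $\Dk\hat\phi_l$ gives $\Dk\hat Z_l=0$ and $\Dk\hat q=\hat Z_k$, whence $\Dk\hat\theta=0$ and $\Dk\hat w=0$.
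\end{proof}

It remains to remove the weight $\nabla u$.

\begin{lemma}\label{lem:mult}
For every polynomial $w$ in $(Z,\theta)$, we have $J(w^2)=(Jw)^2$ on $D$ and $Jw=\hat w$ on $U$.
\end{lemma}
\begin{proof}
Let $\X$ consist of those $F\in\Fam$ for which, almost surely, $J(wF)=\hat w\,JF$ on $U$. It is invariant under $\Dk$, because $\Dk w=0$ and $\Dk\hat w=0$. It is closed under the required limits, by the boundedness of $J$ and the continuity of paths. Thus $\X$ is stable.

Take the curl of the first identity in \eqref{weighted}, once for $w$ and once for $w^2$. With $X_{ij}$ as in \eqref{curl}, this gives
\[
JX_{ij}=\partial_i\hat w\,\partial_j\tu-\partial_j\hat w\,\partial_i\tu,\qquad J(wX_{ij})=\hat w\,JX_{ij}.
\]
So $X_{ij}\in\X$, and Lemma \ref{lem:generate} implies $q\nabla w\cdot\nabla u\in\X$.

Now take the divergence of the second identity in \eqref{weighted}. For the constant polynomial it gives $-\nabla\cdot(\hat q\nabla\tu)=f$ on $U$. For $w$ it then gives, by \eqref{div},
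\[
f\,(\hat w-Jw)=\hat q\nabla\hat w\cdot\nabla\tu-J(q\nabla w\cdot\nabla u).
\]
Since $q\nabla w\cdot\nabla u\in\X$, replacing $w$ by $w^2$ multiplies the right hand side by $2\hat w$. As $\{f\neq0\}$ is dense, we conclude that $\hat w^2-J(w^2)=2\hat w(\hat w-Jw)$, that is,
\[
(Jw)^2-J(w^2)=(\hat w-Jw)^2\qquad\hbox{on }U .
\]
By continuity the left hand side is nonnegative on all of $D$. By Theorem \ref{thm:linear}, the variables $w(x)$ and $w(x)^2$ lie in $V_2$, where $J$ is an isometry with $J1=1$. The left hand side therefore has expectation $\Exp[w(x)^2]-\Exp[w(x)^2]=0$ at every $x$. Hence both sides vanish.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:mult} and polarization, $JP(Z,\theta(x))=P(JZ,J\theta(x))$ for every polynomial $P$. Since $J$ preserves inner products on $V_2$, the vector $(JZ,J\theta(x),J\theta(x'))$ has the same moments as the bounded vector $(Z,\theta(x),\theta(x'))$. The two vectors thus have the same law. Consequently
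\[
Jq=\sum_k(JZ_k)\,a_k+J\theta
\]
is bounded and has the two-point distributions of $q$. If $\theta=0$, it has the law of $q$.

Lemma \ref{lem:mult} also gives $Jq=\hat q$ on $U$. Hence $-\nabla\cdot((Jq)\nabla\tu)=f$ on $U$, and by continuity on $D$. Lemma \ref{lem:unique} yields $\tq=Jq$ almost surely.
\end{proof}

\section{Almost All Modes Are Rough}\label{sec:generic}
A Mat\'ern field of smoothness $\nu$ is the centered stationary Gaussian field on $\R^d$ with spectral density $(1+|\xi|^2)^{-\nu-d/2}$. Its paths lie in $H^s(D)$ when $s<\nu$, and its Cameron-Martin space is $H^{\nu+d/2}(\R^d)$. Let $g=(g_0,\dots,g_m)$ consist of independent copies. We write $\mathbf P$ and $\mathbf E$ for this randomness. It serves only to select the modes, which are then held fixed, and is unrelated to $\Omega$.

\begin{thm}[Genericity]\label{thm:generic}
Let $d\geq2$ and $2+d/2<s<\nu<s+1/2$. For every $a^0\in H^s(D)^{m+1}$, the tuple $a^0+g$ is rough with probability one. The rough tuples are prevalent in $H^s(D)^{m+1}$ in the sense of \cite{HSY}, and they contain a dense $G_\delta$ set.
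\end{thm}

The difficulty is that $\beta$ and $M=(M_k)$ in \eqref{relation} may depend on $a$. We test the relation on many thin tubes along $\beta$, and compare the number of tubes with the entropy of the possible pairs $(\beta,M)$. Fix an integer $N\geq2s$. Let $\delta_r$ be the forward difference with step $r\leq1$ in a fixed unit direction, and put $T_r=\delta_r^N$. In this section, unlabeled norms are $L^2$ norms.

\begin{lemma}\label{lem:difference}
Let \eqref{relation} hold on $U$, and let $B'\Subset B\Subset U$ be balls. There is a constant $C$ with the following property. If $Nr<\operatorname{dist}(B',\partial B)$ and $(\beta^*,M^*)$ is within uniform distance $r$ of $(\beta,M)$ on $B$, then for all $\psi\in C_c^1(B')$
\[
\Big|\sum_k\int\psi\,M_k^*:\nabla^2T_ra_k\,dx\Big|\leq Cr^{s-1}\big(\|\psi\|+\|\beta^*\cdot\nabla\psi\|+r\|\nabla\psi\|\big).
\]
\end{lemma}
\begin{proof}
Recall that $\|\delta_r^jF\|_{L^2(B')}\leq Cr^\alpha\|F\|_{H^\alpha(B)}$ for $0\leq\alpha\leq j\leq N$. Let $A\in H^s$ and $F\in H^{s-2}\subset L^\infty$. By the Leibniz rule for differences, $T_r(AF)-A\,T_rF$ is a sum of products of $\delta_r^jA$ with translates of $\delta_r^{N-j}F$, where $1\leq j\leq N$. For $j\leq N/2$, the first factor is $O(r)$ in $L^\infty$ and the second is $O(r^{s-2})$ in $L^2$. For $j>N/2$, the first is $O(r^s)$ in $L^2$ and the second is bounded. Applying $T_r$ to \eqref{relation} therefore gives
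\[
\Big\|\sum_kM_k:\nabla^2T_ra_k-\beta\cdot\nabla T_rh\Big\|_{L^2(B')}\leq Cr^{s-1}.
\]
Since $\nabla^2T_ra_k=O(r^{s-2})$ in $L^2(B')$, we may replace $M$ by $M^*$. Now multiply by $\psi$ and integrate by parts. It remains to use $T_rh=O(r^{s-1})$ in $L^2(B')$ and $|\beta\cdot\nabla\psi|\leq|\beta^*\cdot\nabla\psi|+r|\nabla\psi|$.
\end{proof}

Call a pair $(\beta^0,M^0)\in C^2(\bar B)$ \emph{transversal} if there are $x_0\in B$, an index $l$ and a unit vector $\xi\perp\beta^0(x_0)$ such that $\beta^0(x_0)\neq0$ and $\xi^TM^0_l(x_0)\xi\neq0$. We then take $T_r$ in the direction $\xi$.

\begin{lemma}\label{lem:tubes}
For every transversal pair there are a bounded neighborhood $\mathcal O$ in $C^2(\bar B)$, a ball $B'\Subset B$ and constants $c,C,r_0>0$ with the following property. For $(\beta,M)\in\mathcal O$ and $r\leq r_0$, there are $N_r\geq cr^{1-d}$ functions $\psi_n\in C^1_c(B')$ such that every $\psi=\sum_n\gamma_n\psi_n$ satisfies
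\begin{gather}
\|\psi\|+\|\beta\cdot\nabla\psi\|+r\|\nabla\psi\|\leq Cr^{(d-1)/2}|\gamma|,\label{tube1}\\
\Big(\mathbf E\Big|\int\psi\,M_l:\nabla^2T_rg_l\,dx\Big|^2\Big)^{1/2}\geq c\,r^{\nu+d-5/2}|\gamma|.\label{tube2}
\end{gather}
\end{lemma}
\begin{proof}
Choose orthonormal coordinates $x=(x_1,x')$ with $x_0=0$, with $\beta^0(0)$ along the first axis and $\xi$ along the second. Fix a nonzero smooth function $\eta$ supported in the unit ball of $\R^{d-1}$. On functions of $x'$ alone, $M_l^0(0):\nabla^2$ is a nonzero operator with constant coefficients. The Fourier transform shows that $T_1^*(M_l^0(0):\nabla^2)\eta(x')\not\equiv0$. Hence there is $\zeta\in C_c^\infty(\R^d)$ with
\begin{equation}\label{zeta}
\int\eta(z')\,M_l^0(0):\nabla^2T_1\zeta(z)\,dz=1 .
\end{equation}
Let $\zeta$ and $T_1\zeta$ be supported in $\{|z|\leq R_0\}$, and fix $L>4R_0+2$.

For $\beta$ near $\beta^0$ and $x$ near $0$, let $(0,\Phi(x))$ be the point where the integral curve of $\beta$ through $x$ meets $\{x_1=0\}$. Then $\Phi$ is $C^1$ and $\beta\cdot\nabla\Phi=0$. Let $B'=\{|x|<4\delta\}$. By taking $\delta$ and $\mathcal O$ small, we make $D\Phi$ uniformly close on $B'$ to the projection $x\mapsto x'$, and $M_l$ uniformly close to $M_l^0(0)$. Choose $\chi\in C_c^\infty(-\delta,\delta)$ equal to $1$ on $[-\delta/2,\delta/2]$, and set
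\[
\psi_n(x)=\chi(x_1)\,\eta\big(\Phi(x)/r-Ln\big),\qquad n\in\mathbb Z^{d-1},\quad|Lrn|\leq\delta .
\]
These functions are supported in disjoint tubes of volume $O(r^{d-1})$, and $\psi_n$, $\beta\cdot\nabla\psi_n$ and $r\nabla\psi_n$ are uniformly bounded. This proves \eqref{tube1}.

For integers $p$ with $|Lrp|\leq\delta/4$, let $x_{n,p}$ be the point with first coordinate $Lrp$ and $\Phi(x_{n,p})=Lrn$. Put $\zeta_{n,p}(x)=\zeta((x-x_{n,p})/r)$. These bumps have disjoint supports, and the support of $T_r\zeta_{n,p}$ meets only the $n$th tube. Rescale and compare with \eqref{zeta}. If $\delta$, $\mathcal O$ and then $r_0$ are small enough, we obtain
\[
\int\psi_n\,M_l:\nabla^2T_r\zeta_{n,p}\,dx\geq\tfrac12r^{d-2}.
\]
There are of the order of $r^{-1}$ values of $p$. With $\mu=\nu+d/2$, the function $\Xi=\sum_{n,p}\gamma_n\zeta_{n,p}$ therefore satisfies
\[
\int\psi\,M_l:\nabla^2T_r\Xi\,dx\geq c\,r^{d-3}|\gamma|^2,\qquad\|\Xi\|_{H^\mu(\R^d)}\leq Cr^{(d-1)/2-\mu}|\gamma|.
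\]
The second bound follows from disjointness for integer orders, and then by interpolation. The standard deviation of a linear functional of $g_l$ equals its norm on the Cameron-Martin space. Dividing the first bound by the second gives \eqref{tube2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:generic}]
Let $B\Subset D$ be a ball with rational center and radius. Since $C^2(\bar B)$ is separable, countably many neighborhoods $\mathcal O$ from Lemma \ref{lem:tubes} cover the transversal pairs. We may assume $Nr_0<\operatorname{dist}(B',\partial B)$. By the Kolmogorov-Tikhomirov estimate \cite{KT}, a bounded subset of $C^2(\bar B)$ contains an $r$-net for the uniform norm with at most $\exp(Cr^{-d/2})$ elements. Fix such a net in $\mathcal O$ for each dyadic $r\leq r_0$. To each of its elements $(\beta^*,M^*)$, with its functions $\psi_n$, attach the vector
\[
\Lambda(a)=\Big(\sum_k\int\psi_n\,M_k^*:\nabla^2T_ra_k\,dx\Big)_n\in\R^{N_r}.
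\]
For an integer $A$, let $\mathcal N(B,\mathcal O,A)$ be the set of $a$ such that, for every dyadic $r\leq r_0$, some element of the net satisfies
\begin{equation}\label{small}
|\Lambda(a)|\leq A\,r^{s-1+(d-1)/2}.
\end{equation}
These sets are closed, and there are countably many of them. A tuple that is not rough satisfies \eqref{relation} with a pair that is transversal on some $B$. By Lemma \ref{lem:difference} and \eqref{tube1}, it lies in one of the sets $\mathcal N$.

By \eqref{tube2} and the independence of the $g_k$, the Gaussian vector $\Lambda(a^0+g)$ has covariance at least $\varsigma^2I$, where $\varsigma=cr^{\nu+d-5/2}$. Its density is thus at most $(2\pi\varsigma^2)^{-N_r/2}$, whatever its mean. A ball of radius $\rho$ in $\R^{N_r}$ has volume at most $(2\pi e\rho^2/N_r)^{N_r/2}$. The probability of \eqref{small} is therefore at most $(Cr^{s-\nu+1/2})^{N_r}$, and for small $r$
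\[
\mathbf P(a^0+g\in\mathcal N)\leq\exp(Cr^{-d/2})\,\big(Cr^{s-\nu+1/2}\big)^{cr^{1-d}} .
\]
The right hand side tends to zero as $r\to0$, because $s-\nu+1/2>0$ and $d/2\leq d-1$.

This proves the first assertion. The law of $g$ vanishes on every translate of the union of the sets $\mathcal N$, which gives prevalence. It also shows that each of these closed sets has empty interior, and Baire's theorem gives the last assertion.
\end{proof}

\section{Sharpness of the Half Derivative}\label{sec:sharp}
The reflected field $2\Exp[u]-u$ always has the mean and covariance of $u$. We show that it can be the output of an admissible coefficient as soon as the modes are more than half a derivative smoother than $H^s$. Let $D$ be the unit ball, let $f=d$, and let
\begin{equation}\label{example}
q=1+\epsilon\,(g_0+Z_1g_1),\qquad\mathbb P(Z_1=1)=\tfrac13,\quad\mathbb P(Z_1=0)=\tfrac23 .
\end{equation}
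Roughness is unchanged when $a$ is multiplied by a nonzero constant. For $s<\nu<s+1/2$, Theorem \ref{thm:main} therefore applies to \eqref{example} for almost every $g$ for which $q$ is uniformly positive.

\begin{thm}[Nonuniqueness]\label{thm:sharp}
Let $d\geq2$, $s>2+d/2$ and $\nu>s+1/2$. With $\mathbf P$-probability tending to one as $\epsilon\to0$, the coefficient \eqref{example} is uniformly positive, and there is an admissible $\tq$ with paths in $H^s(D)$ that satisfies \eqref{moments} and has a different law.
\end{thm}
\begin{proof}
Let $u^0$ and $u^1$ be the two paths of $u$. They are distinct by Lemma \ref{lem:unique}. The paths of $2\Exp[u]-u$ are $u^0+\frac23(u^1-u^0)$ and $u^0-\frac13(u^1-u^0)$, and neither is a path of $u$. It suffices to find, for each of these two functions $v$, a coefficient $e^h$ with $h\in H^s(D)$ and output $v$.

\vspace{.5em}\noindent\emph{Step 1: Preliminary bounds.}
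Fix a noninteger $t$ with $s+1/2<t<\nu$, and a large integer $n_0>t+1$. Using a smooth dyadic partition of the spectral density, write $g=\sum_{j\geq0}g^j$ with independent Gaussian fields $g^j$ at frequency $\lambda=2^j$. The covariance of $\nabla g^j$ is bounded by
\begin{equation}\label{cov}
C\lambda^{2-2\nu}(1+\lambda|x-x'|)^{-2}.
\end{equation}
Let $\mathcal E$ be the event that $\|g^j\|_{C^n(\bar D)}\leq A\lambda^{n-t}$ for all $j$ and all $n\leq n_0+1$. Gaussian moment bounds, Sobolev imbedding and the Borel-Cantelli lemma show that $\mathbf P(\mathcal E)\to1$ as $A\to\infty$. Let $\mathcal E_j\supset\mathcal E$ be the same event without the condition on $g^j$. Below, constants may depend on $A$ but not on $j$ or $\epsilon$, and $\epsilon$ is small.

On $\mathcal E$ we have $\|g\|_{C^t}\leq C$. The output of the coefficient $1$ is $(1-|x|^2)/2$. Schauder estimates and \eqref{laplace} show that $\beta=\nabla v$ satisfies
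\[
\|\beta+x\|_{C^t}\leq C\epsilon,\qquad\Delta v+d=\epsilon\,(b\cdot\nabla g+R),\qquad\|b\|_{C^t}+\|R\|_{C^t}\leq C .
\]
Here $b\cdot\nabla g$ stands for $\sum_kb_k\cdot\nabla g_k$, and $b_k$ is a fixed linear combination of the two paths of $\phi_k\nabla u$.

\vspace{.5em}\noindent\emph{Step 2: The transport equation.}
The flow $\Phi_\tau$ of $\beta$ maps $\bar D$ into itself for $\tau\geq0$, and
\[
S_\beta F=\int_0^\infty e^{-d\tau}F\circ\Phi_\tau\;\mathrm d\tau
\]
inverts the operator $d-\beta\cdot\nabla$. We claim that $S_\beta$ is bounded on $H^s(D)$, uniformly for small $\epsilon$. For fixed $T\geq1$, the map $e^T\Phi_T$ tends to the identity in $C^t$ as $\epsilon\to0$. Since $t>s$, it follows for small $\epsilon$ that $\|F\circ\Phi_T\|_{H^s}\leq C_0e^{dT/2}\|F\|_{H^s}$, with $C_0$ independent of $T$. Choose $T$ with $C_0\leq e^{dT/4}$ and iterate. This gives $\|F\circ\Phi_\tau\|_{H^s}\leq Ce^{3d\tau/4}\|F\|_{H^s}$, which proves the claim.

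The equation $-\nabla\cdot(e^h\nabla v)=d$ is equivalent to
\[
h=S_\beta(\Delta v+d)+d\,S_\beta(e^{-h}-1+h).
\]
Since $H^s(D)$ is an algebra, the contraction principle gives a solution whenever the first term is small in $H^s(D)$. By Markov's inequality, the theorem follows on letting $\epsilon\to0$ and then $A\to\infty$, once we show that
\begin{equation}\label{goal}
\mathbf E\big[1_{\mathcal E}\,\|S_\beta(b\cdot\nabla g)\|_{H^s(D)}\big]\leq C .
\end{equation}

\noindent\emph{Step 3: Decoupling.}
On $\mathcal E_j$, construct $\beta+x$ and $b$ from $g-g^j$ in place of $g$. Extend them to $\R^d$ and mollify at scale $1/\lambda$, using a kernel that reproduces polynomials of degree less than $t$. This defines fields $\beta^j+x$ and $b^j$ that are independent of $g^j$ and obey the same $C^t$ bounds as before. Their $C^n$ norms are $O(\lambda^{n-1})$ for $n\geq1$. The gradient of the output depends on the coefficient in a Lipschitz manner in $C^{1/2}$. Hence, on $\mathcal E$,
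\[
\|\beta-\beta^j\|_\infty+\|b-b^j\|_\infty\leq C\lambda^{1/2-t}.
\]
Let $X^j=S_{\beta^j}(b^j\cdot\nabla g^j)$. Since $|D\beta^j+I|\leq1/2$, the variational equations show inductively that the flow $\Phi^j_\tau$ of $\beta^j$ satisfies $|D^n\Phi_\tau^j|\leq C\lambda^{n-1}$, uniformly in $\tau$. By the chain rule,
\begin{equation}\label{high}
\|X^j\|_{C^n}\leq C\lambda^{n+1-t}\qquad\hbox{on }\mathcal E,\quad n\leq n_0 .
\end{equation}
Furthermore,
\[
S_\beta(b\cdot\nabla g^j)-X^j=S_\beta\big[(b-b^j)\cdot\nabla g^j+(\beta-\beta^j)\cdot\nabla X^j\big].
\]
By the estimate $\|FG\|_{C^t}\leq C(\|F\|_\infty\|G\|_{C^t}+\|F\|_{C^t}\|G\|_\infty)$, the bracket is $O(\lambda^{5/2-t})$ in $C^t\subset H^s$. These errors are summable in $j$. It remains to sum the $X^j$.

\vspace{.5em}\noindent\emph{Step 4: Averaging along the flow.}
Condition on the fields $g^i$, $i\neq j$, within the event $\mathcal E_j$. Let $x_*$ be the zero of $\beta^j$ and put $\varrho(\tau)=|\Phi_\tau^j(x)-x_*|$. Then $-\frac32\varrho\leq\dot\varrho\leq-\frac12\varrho$, so that $e^{-d\tau}\leq2|\dot\varrho(\tau)|/|x-x_*|$. We use \eqref{cov} and change variables from $\tau$ to $\varrho$ in one of the integrals. The conditional second moment of $X^j(x)$ is then at most
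\[
C\lambda^{2-2\nu}\int_0^\infty\!\!\int_0^\infty\frac{e^{-d(\tau+\tau')}}{(1+\lambda|\varrho(\tau)-\varrho(\tau')|)^2}\;\mathrm d\tau\,\mathrm d\tau'\leq\frac{C\lambda^{1-2\nu}}{|x-x_*|}.
\]
This is integrable in $x$ because $d\geq2$. Hence $\mathbf E[1_{\mathcal E}\|X^j\|_{L^2}]\leq C\lambda^{1/2-t}$. Interpolation with \eqref{high} gives
\[
\mathbf E\big[1_{\mathcal E}\|X^j\|_{H^s}\big]\leq C\lambda^{s+1/2-t+s/(2n_0)} .
\]
The exponent is negative when $n_0$ is large. Summing over $j$ proves \eqref{goal}.
\end{proof}

\section{Conclusion}
We have shown that, under Assumption \ref{ass} and for almost all modes, a random diffusion coefficient is an affine function of the KL variables of its output. The mean and the KL eigenpairs of the output determine the two-point distributions of the coefficient, and in the finite noise case its entire law, among all admissible coefficients. In that case the joint density of the KL variables adds nothing to identifiability. For Mat\'ern modes, uniqueness holds as long as the admissible class is less than half a derivative rougher than the modes, and it can fail beyond that point. We have not treated the endpoint $\nu=s+1/2$, the range $s\leq2+d/2$, or stability with respect to errors in the moments.

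\end{document}
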